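# A Short Proof of the Level Bound for Conservative Update Sketches

Claude

*Autonomous unpublished manuscript*

***Abstract*—Einziger and Friedman bound the probability that a conservative update sketch overestimates an item by $k$ or more by the false positive rate of the sketch's $k$th level. This paper proves that bound by deleting the queried item from the stream, using one invariant and one chain of inequalities. The proof assumes fully random hashing. It covers the CU-Sketch and the Minimal Increment Spectral Bloom Filter, every $k$, and every stream that is independent of the hash functions. The original analysis also evaluates the rate of a level by the Bloom filter formula, without proof. We show that the formula is not an exact upper bound. It is an upper bound up to a vanishing additive error when $k$ and the number of hash functions are fixed and the number of distinct items per counter is bounded.**

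## I. Introduction

Traffic monitors, caches and text processing systems often need the frequencies of more items than they can afford to count exactly. The Count Min Sketch [8] and the Spectral Bloom Filter [7] save space by letting items share counters. Each item is hashed to a few counters, and the smallest of them serves as its estimate. Under *conservative update* [11], also called *minimal increment* [7], an arrival raises only the smallest of its counters. This reduces the error, but it makes the counters depend on one another and on the order of arrivals.

Einziger and Friedman [10] analyze such a sketch as a stack of Bloom filters, called *levels*. Their main result (Lemma 4.6 and Corollary 4.7 of [10]) says that after $N$ arrivals, the estimate $T_A$ of an item $T$ with true count $T_R$ satisfies

$$P(|T_A-T_R|<\varepsilon N)\ge 1-\delta,$$

where $\delta$ is the false positive rate $FP_k$ of level $k=\lceil\varepsilon N\rceil$. Their argument builds a layered data structure, identifies it with the sketch, proves three structural lemmas, and then follows the levels that $T$ skips. It leaves one dependence untreated: $T$ is tested against filters that $T$ itself helped to fill.

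This paper gives a direct proof. Deleting $T$ from the stream lowers each counter by at most $T_R$, and leaves counters that are independent of the hash values of $T$. The bound follows in one line. Lemma 4.1 and Theorem 4.2 are the entire argument, and they do not need the i.i.d. assumption of [10].

In [10], the rate of level $k$ is written $FP(A_k)$, where $A_k$ is the number of items in the level and $FP$ is the Bloom filter formula. Under that convention, our theorem is theirs, except that their Lemma 4.6 has a strict inequality, which is false. The convention itself is assumed in [10] rather than proved. **If $FP(A_k)$ is read literally as the closed formula, the bound is false in general, and we do not claim it.** As a supplement, we prove two corrected forms. One holds for all parameters and has a correction factor that is close to one for sparse levels. The other has additive error $O(m^{-1/6})$ for $m$ counters, provided that $k$ and the number of hash functions are fixed and there are $O(m)$ distinct items.

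Section II reviews earlier work and Section III fixes the model. Section IV contains the proof, followed by the supplement. Section V gives the counterexamples, and Section VI concludes.

## II. Related Work

Bianchi et al. [3] model conservative updates by a fluid approximation. Ben Mazziane, Alouf and Neglia [1] derive per-item bounds for i.i.d. streams. Chen et al. [6] estimate the error of a sketch from its counters at query time. The levels, the bound in terms of their false positive rate, and the form of the recursion in Corollary 4.4 are due to [10].

The closest later result is Proposition 4.1 of Ben Mazziane and Marfoq [2], which states that an absent item has the largest *expected* error. It follows from Theorem 4.2 by summing over $k$. We have not examined the proof in their appendix, and we claim no priority for comparing a present item with an absent one.

Our tools are known. Fusy and Kucherov [12] use the monotonicity of conservative update, and the local tree structure of the hash hypergraph, to study uniform inputs. Lemma 4.1 is an instance of the observation of Crandall and Tartar [9] that an order preserving map that commutes with adding constants is nonexpansive. The supplement uses Harris's inequality [13]. Bose et al. [5] showed that the classical formula underestimates the false positive rate of a standard Bloom filter.

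## III. Preliminaries

### A. Bloom Filters

There are $m$ positions and $d<m$ hash functions. In the *shared layout*, each $h_r(x)$ is uniform over all positions. In the *row layout*, it is uniform over the $r$th of $d$ rows of width $W=m/d$. All hash values are independent, as the formulas in [10] also require. Write $h(x)=\{h_1(x),\dots,h_d(x)\}$.

A Bloom filter [4] marks $h(x)$ for each stored item $x$. Another item is a *false positive* if all its positions are marked. If $a$ items are chosen independently of the hash values, a given position stays unmarked with probability $q^a$. Here $q=(1-1/m)^d$ in the shared layout and $q=1-d/m$ in the row layout. For real $a\ge0$, the Bloom filter formula is

$$FP(a)=(1-q^a)^d\ \ge\ (1-e^{-da/m})^d. \tag{1}$$

In the row layout, the rows are independent, so $FP(a)$ is the exact false positive rate of such a filter. In the shared layout, the rate is $E[X^d]$, where $X$ is the marked fraction. This is at least $FP(a)$ by Jensen's inequality.

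### B. Conservative Update Sketches

A sketch keeps a counter $C_v$, initially zero, at each position $v$. The estimate of an item $x$ is $C[x]=\min_{v\in h(x)}C_v$. An arrival of $x$ performs, simultaneously for all $v\in h(x)$,

$$C_v\leftarrow\max\bigl(C_v,\ C[x]+1\bigr). \tag{2}$$

The row layout gives the *CU-Sketch*. The shared layout gives the *Minimal Increment Spectral Bloom Filter* (MI-SBF).

Unless stated otherwise, the stream is an arbitrary fixed sequence of $N$ arrivals, and probabilities are over the hash values. For an item $T$, let $T_R$ be its number of arrivals and $T_A$ its final estimate. The letter $U$ denotes an extra item that never arrives.

## IV. Analyzing Conservative Updates by Deletion

### A. Levels and Deletions

**Definition** For an integer $k\ge1$, *level $k$* is the set of positions whose final counter is at least $k$. Its *false positive rate* is $FP_k=P(C[U]\ge k)$, where $C$ is the final array.

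This level is the set of marked bits in the $k$th filter of [10]. Below, arrays are compared entrywise, and $C+j$ adds $j$ to every entry.

*Lemma 4.1:* **Deletion lemma:** Let $C$ be the array produced by a stream. Let $C'$ be the array produced, with the same hash values, when $j$ of the arrivals are deleted. Then

$$C'\le C\le C'+j.$$

**Proof** Run both streams together, with $j$ counting the deletions so far. The inequalities hold at the start. Update (2) preserves the order of arrays and commutes with adding a constant to all entries, so an arrival common to both streams preserves them. A deleted arrival leaves $C'$ unchanged, raises each entry of $C$ by zero or one, and raises $j$ by one. ∎

### B. Approximation Accuracy

*Theorem 4.2:* In either sketch, with fully random hashing, every stream, item $T$ and integer $k\ge1$ satisfy $T_A\ge T_R$ and

$$P(|T_A-T_R|\ge k)\le FP_k.$$

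Equality holds if $T$ never arrives.

**Proof** Each arrival of $T$ raises its estimate by one, and no counter ever decreases, so $T_A\ge T_R$. Let $C'$ be the final array when all arrivals of $T$ are deleted. Then

$$P(C[T]-T_R\ge k)\ \le\ P(C'[T]\ge k)\ =\ P(C'[U]\ge k)\ \le\ P(C[U]\ge k).$$

The two inequalities are the two halves of Lemma 4.1. The equality holds because $h(T)$ and $h(U)$ have the same distribution and are independent of $C'$. If $T_R=0$, then $C'=C$ and equality holds throughout. ∎

This completes the proof of the main bound. Since errors are integers, it has the following form.

*Corollary 4.3:* For every $\varepsilon>0$, we have $P(|T_A-T_R|<\varepsilon N)\ge1-\delta$ with $\delta=FP_{\lceil\varepsilon N\rceil}$.

By averaging, both statements hold for any random stream that is independent of the hash values. This includes i.i.d. streams.

### C. Number of Items Per Level

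The rest of Section IV is the supplement, which relates $FP_k$ to item counts.

**Definition** An item is *inserted to level $k$* if one of its arrivals leaves it with an estimate of at least $k$. Let $A_k$ be the number of such items, and let $D_k$ be the number of items that arrive at least $k$ times.

As in [10], $A_1=D_1$ and $A_k\ge D_k$. By (2), level $k$ is the union of the sets $h(x)$ over the items inserted to it.

*Corollary 4.4:* For every fixed stream, $FP_k\ge FP(D_k)$ and

$$E[A_k]\le D_k+\sum_{j=1}^{k-1}(D_j-D_{j+1})\,FP_{k-j}.$$

**Proof** Level $k$ contains the Bloom filter of the $D_k$ items that arrive at least $k$ times. This set of items does not depend on the hash values, which gives the first claim. An item with $j<k$ arrivals that is inserted to level $k$ ends with an error of at least $k-j$. Apply Theorem 4.2 to each of the $D_j-D_{j+1}$ items with exactly $j$ arrivals. ∎

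### D. False Positive Rate of a Level

Which items reach level $k$ depends on their hash values, so Section III-A does not apply to these $A_k$ items. For sparse levels, counting is enough.

*Lemma 4.5:* For every stream and every $k\ge1$,

$$FP_k\le E\bigl[(dA_k/m)^d\bigr]\le E\bigl[(1+dA_k/m)^d\,FP(A_k)\bigr].$$

**Proof** Given the hash values of the stream's items, the $d$ hash values of $U$ fall in level $k$ independently, each with probability at most $y=dA_k/m$. For the second inequality, use $y\le(1+y)(1-e^{-y})$ and (1). ∎

For a fixed level of a large sketch, the correction factor can be removed. The reason is that items sharing a counter can only help one another reach the level.

*Theorem 4.6:* Fix $d$, $k$ and $\lambda$. In either sketch, every fixed stream with $n\le\lambda m$ distinct items, of any length and order, satisfies

$$FP_k\le FP(E[A_k])+O(m^{-1/6}).$$

The implied constant depends only on $d$, $k$ and $\lambda$.

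We use Harris's inequality [13]: for decreasing events determined by finitely many independent bits, the probability of their intersection is at least the product of their probabilities.

**Proof** We may assume that $m$ is large. Put $p=d/m$.

*A sketch on a tree.* Start with a root counter at depth $0$. For each counter of depth less than $k$ and each of the $n$ items, create a copy of the item. The copy hashes to that counter and to $d-1$ new counters one step deeper. Make each copy *active* independently with probability $p$. An active copy arrives whenever its original does, with ties broken in a fixed order. An inactive copy never arrives.

Let $B_x$ be the event that the root's copy of $x$ is inserted to level $k$, and let $M$ count the events $B_x$ that occur. The root reaches $k$ exactly when $M\ge1$. By Lemma 4.1, applied to prefixes of the stream, activating a copy never lowers a counter at any time. Each $B_x$ is therefore increasing. Since $P(B_x)\le p$, Harris's inequality and $1-z\ge e^{-z/(1-z)}$ give

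$$P(M=0)\ge\prod_x\bigl(1-P(B_x)\bigr)\ge e^{-E[M]/(1-p)}. \tag{3}$$

*Coupling.* Take $d$ independent trees, and keep only the parts joined to their roots by active copies. A counter has at most $\lambda d$ active copies below it on average, so the expected total number of counters and copies is $O(1)$. This total exceeds $s=\lceil m^{1/3}\rceil$ with probability $O(1/s)$.

Explore the real sketch breadth first from $h_1(U),\dots,h_d(U)$, alongside the trees. To *process* a counter of depth less than $k$, reveal one by one which unseen items hash to it, together with their other hash values. Stop at the first mismatch with the trees, or once more than $s$ items and counters have been seen.

When the processing of a counter begins, the unseen items have independent hash values, conditioned only on avoiding the processed counters. Each therefore hashes to the current counter with probability $p+O(s/m^2)$. Couple this event optimally with the activity of the corresponding copy. A mismatch has three possible causes:

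- An unseen item disagrees with its copy. This has probability $n\cdot O(s/m^2)=O(s/m)$ per processed counter.
- A copy of an already seen item is active. This has probability at most $sp$ per processed counter.
- A root, or one of the other $d-1$ hash values of a new item, repeats a seen counter. This has probability $O(s/m)$ per value.

The explored structure thus matches the $d$ trees, including item labels, except with probability $\eta=O(1/s+s^2/m)=O(m^{-1/3})$.

*Comparison.* For $j\ge1$, a counter is at least $j$ exactly when some item hashing to it has arrived and found all its own counters at least $j-1$. Suppose the structures match. Induction on $j$ shows that each counter of depth at most $k-j$ reaches $j$ at the same time, or never, in the real sketch and in its tree. Hence the same items at each root are inserted to level $k$ in both, and

$$FP_k\le P(M\ge1)^d+\eta. \tag{4}$$

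Let $M'$ count the real items that hash to $h_1(U)$ and are inserted to level $k$. Since $h_1(U)$ is independent of the sketch, $E[M']\le pE[A_k]$. The count $M$ of the first tree equals $M'$ when the structures match. It is always at most the number of active copies at the root, which is binomial with mean $np\le\lambda d$, so $E[M^2]=O(1)$. By Cauchy–Schwarz,

$$E[M]\le pE[A_k]+\sqrt{\eta\,E[M^2]}=pE[A_k]+O(m^{-1/6}).$$

Substituting in (3) and (4) gives $FP_k\le(1-e^{-pE[A_k]})^d+O(m^{-1/6})$. Now apply (1). ∎

The function $FP$ is increasing with slope $O(1/m)$. For a random stream that is independent of the hash values and has at most $\lambda m$ distinct items, averaging therefore gives the same bound with an extra term $O(\sigma/m)$, where $\sigma$ is the standard deviation of $A_k$. Fluctuations of this kind are neglected in [10].

*Corollary 4.7:* Define $a_i=D_i+\sum_{j=1}^{i-1}(D_j-D_{j+1})FP(a_{i-j})$ for $i\ge1$. Under the assumptions of Theorem 4.6, every item $T$ satisfies

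$$P(|T_A-T_R|\ge k)\le FP(a_k)+O(m^{-1/6}).$$

**Proof** We show $FP_i\le FP(a_i)+O(m^{-1/6})$ by induction on $i\le k$. Given this for smaller indices, Corollary 4.4 and $D_1\le\lambda m$ yield $E[A_i]\le a_i+O(m^{5/6})$. Theorem 4.6 and the slope bound complete the step. Now apply Theorem 4.2. ∎

## V. Counterexamples

These examples explain where our statements differ from those of [10].

### A. A Single Item

Let one item arrive $N$ times, which is an i.i.d. stream. For $k<N$ we have $A_k=1$, and the error of $U$ exceeds $k$ exactly when that item covers $h(U)$.

In a CU-Sketch, this has probability $W^{-d}=FP(1)=FP_k$, so the inequality in Lemma 4.6 of [10] cannot be strict. In an MI-SBF with $m=d=2$, it has probability

$$\tfrac12\cdot\tfrac14+\tfrac12=\tfrac58>\tfrac9{16}=FP(1),$$

so the closed formula fails even when $A_k$ is not random.

Also, the error never exceeds $N$, although $FP(D_N)>0$. The lower bound $FP(D_k)$ for absent items therefore applies to errors of *at least* $k$, and not to errors above $k$ as written in [10].

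### B. Replacing the Number of Items by Its Mean

Let three distinct items arrive once each at a CU-Sketch with $d=3$. With probability $W^{-9}$, all three have the same hash values as $U$, and then the error of $U$ exceeds $2$. Corollary 4.4 gives $E[A_2]\le3FP(3)=O(W^{-3})$, so $FP(E[A_2])=O(W^{-12})$.

For large $W$, the bound of Theorem 4.6 thus fails without an error term. The failure persists for three i.i.d. uniform draws from a sufficiently large universe.

### C. The Past False Positive Rate

To estimate $A_k$, [10] uses the recursion of Corollary 4.4 with the rates $FP_i$ replaced by $PFP(A_i)$, where $PFP(a)=\frac1a\sum_{b=1}^aFP(b)$. This does not give an upper bound on $E[A_k]$, even for i.i.d. streams.

Take a CU-Sketch with $d=2$. Let three frequent items share probability $1-1/N$ equally, and give each of $N$ rare items probability $1/N^2$. As $N\to\infty$, we have $E[D_1]\to4$ and $E[D_2]\to3$, so the value of that recursion at level $2$ tends to $3+PFP(4)$.

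With probability tending to one, each frequent item arrives twice before any rare item does. A rare item covered by the frequent ones is then inserted to level $2$, so $\liminf E[A_2]\ge3+FP(3)$. For large $W$, the term $FP(3)\sim9/W^2$ exceeds $PFP(4)\sim7.5/W^2$.

### D. Averaging the Formula

The bound $FP_k\le E[FP(A_k)]$ can fail for a CU-Sketch on a fixed stream. Take $W=2$, $k=9$ and the stream $x^4y^4z_1z_2z_3z_4x^4y^4$, where exponents denote repetition. With probability $(7/16)^d$, in every row $x$ and $y$ differ and the $z_i$ occupy both counters. All counters then reach $9$, so $FP_9\ge(7/16)^d$.

Put $H=h(x)\cup h(y)$. A $z_i$ with a counter outside $H$ writes at most $4$. If $h(x)\ne h(y)$, all counters in $H$ equal $4$ after eight arrivals, so no $z_i$ is inserted to level $9$. Hence $A_9\ge3$ requires $h(x)=h(y)=h(z_i)$ for some $i$, which has probability at most $4\cdot4^{-d}$.

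Likewise, $A_9\ge1$ requires a set $Z$ of the $z_i$, possibly empty and hashed inside $H$, such that one of $x,y$ is covered by the other together with $Z$. Otherwise each of $x,y$ has a counter that ends at most $8$. For each of the $32$ choices of $Z$ and the covered item, this condition holds in a given row with probability

$$\tfrac12\,2^{-|Z|}+\tfrac12\bigl(1-2^{-|Z|}\bigr)=\tfrac12.$$

Since $FP(2)=(3/4)^d$, we get $E[FP(A_9)]\le32(3/8)^d+4\cdot4^{-d}$. This is below $(7/16)^d$ for large $d$.

## VI. Discussion

The level bound of Einziger and Friedman follows from three properties of conservative update: it preserves order, it commutes with adding a constant, and it raises each counter by zero or one. The only probabilistic fact used in Theorem 4.2 is that the sets $h(x)$ are independent and identically distributed. One argument therefore serves both sketches and all arrival orders.

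Evaluating the rate of a level by the Bloom filter formula is a separate step, and it needs a correction. Two questions about it remain open here. One is whether the error in Theorem 4.6 can be made to vanish uniformly in $k$. The other is whether $FP_k\le E[FP(A_k)]$ holds exactly for the CU-Sketch on i.i.d. streams, since the stream in Section V-D is not of that kind.

## References

[1] Y. Ben Mazziane, S. Alouf, and G. Neglia. A formal analysis of the count-min sketch with conservative updates. In *IEEE INFOCOM Workshops*, 2022. arXiv:2203.14549.

[2] Y. Ben Mazziane and O. Marfoq. Count-min sketch with conservative updates: Worst-case analysis. arXiv:2405.12034, 2024.

[3] G. Bianchi, K. Duffy, D. Leith, and V. Shneer. Modeling conservative updates in multi-hash approximate count sketches. In *ITC 24*, 2012.

[4] B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. *Commun. ACM*, 13(7):422–426, 1970.

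[5] P. Bose, H. Guo, E. Kranakis, A. Maheshwari, P. Morin, J. Morrison, M. Smid, and Y. Tang. On the false-positive rate of Bloom filters. *Inf. Process. Lett.*, 108(4):210–213, 2008.

[6] P. Chen, Y. Wu, T. Yang, J. Jiang, and Z. Liu. Precise error estimation for sketch-based flow measurement. In *ACM IMC*, pages 113–121, 2021.

[7] S. Cohen and Y. Matias. Spectral Bloom filters. In *ACM SIGMOD*, pages 241–252, 2003.

[8] G. Cormode and S. Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. *J. Algorithms*, 55(1):58–75, 2005.

[9] M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.*, 78(3):385–390, 1980.

[10] G. Einziger and R. Friedman. A formal analysis of conservative update based approximate counting. In *ICNC*, pages 255–259, 2015. Statement numbers follow the full-length version.

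[11] C. Estan and G. Varghese. New directions in traffic measurement and accounting. *SIGCOMM Comput. Commun. Rev.*, 32(4):323–336, 2002.

[12] É. Fusy and G. Kucherov. Phase transition in count approximation by Count-Min sketch with conservative updates. In *CIAC*, 2023. arXiv:2203.15496.

[13] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.
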